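\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Sym{\mathbb{S}}
\def\EX{\mathbb{E}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\cP{\mathcal{P}}
\def\bz{{\bf z}}
\def\gl{\lambda}
\def\gL{\Lambda}
\def\gs{\sigma}
\def\eps{\varepsilon}

\title{Minimax Rates for Classification and Verification\\ in Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric learning fits a distance to the pairs of a labelled sample, and the distance is then used to verify pairs or to classify points. The usual generalisation bounds need of order $\gL^2$ examples, where $\gL$ is the normalised Frobenius norm of a good matrix, and they say little about the classifier. In this paper we determine the minimax error of both tasks, up to universal constants, in terms of the sample size $n$, the norm $\gL$, the pairwise hinge risk $\eps$ and the number of classes $K$. For $\eps=0$ the rate is $\gL\min\{\sqrt K,\gL\}/n$ for verification. For classification it is $(K+\gL\min\{K,\gL\})/n$, unless $K$ is exponential in $\gL^2$. With few classes, the required sample size is therefore the square root of the usual one. No method that verifies pairs by thresholding a Mahalanobis distance achieves this gain. We achieve it with a two-stage perceptron, which also applies to sparse norms, bilinear similarities and arbitrary kernels on pairs. In addition, we answer a question of Cao, Guo and Ying by bounding the error of the nearest neighbour classifier built on their regularised solution. This classifier attains the minimax rate when $K\ge\gL$, but it can need of order $\gL^2$ examples when there are only three classes.
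\end{abstract}

\section{Introduction}

A learned distance is rarely an end in itself. In {\em verification} it is thresholded to decide whether two inputs belong to the same class. In {\em classification} it is passed to a rule such as the $k$-nearest-neighbour (kNN) classifier \cite{WS}. In both cases one wants to know how many labelled examples are needed for the final decisions to be accurate.

Most of the theory concerns the pairwise risk of the learned matrix. Jin, Wang and Zhou \cite{Jin} studied this risk through stability. Cao, Guo and Ying \cite{CGY} treated general matrix norms by reducing the pairs of a sample to $\lfloor n/2\rfloor$ independent blocks. Later work added robustness bounds \cite{BH}, lower bounds for the excess risk \cite{VB,JMN} and sharper stability bounds \cite{LLK}. Suppose that the inputs have diameter one and that some matrix of Frobenius norm $\gL$ has small hinge risk. Then the norm-based bounds of \cite{Jin,CGY,VB}, like the online bound of \cite{SSN}, become informative only when $n$ is of order $\gL^2$. The link with classification is less developed. There are guarantees for linear classifiers built on a similarity \cite{BBS,BHS,GY} and for rank-one similarities with two classes \cite{Bao}. Cao, Guo and Ying close their paper by asking how the pairwise risk relates to the error of the kNN classifier; see also \cite[Section 4.5]{survey}.

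In this paper we answer that question, and we determine the best error attainable by any method. If there are $K$ classes and some matrix of norm $\gL$ has hinge risk $\eps$, the minimax errors are the following quantities, truncated at one. Theorem \ref{thm:main} gives the range of the parameters.
$$\begin{array}{ll}
\hbox{verification:} & \min\bigl\{\eps+\gL^2/n,\ \ \sqrt K(\sqrt\eps+\gL/n)\bigr\},\\[3pt]
\hbox{verification by a metric:} & \eps+\gL^2/n,\\[3pt]
\hbox{classification:} & \min\bigl\{\sqrt{K\eps}+(K+\gL^2)/n,\ \ K(\sqrt\eps+\gL/n)\bigr\}.
\end{array}$$
The kNN classifier with the metric of \cite{CGY} attains the first classification term. The terms that are linear in $\gL$ need a different algorithm. It exploits the fact that the pair labels come from class labels, which the reduction to independent blocks discards. The quantity $\sqrt\eps+\gL/n$ is essentially the square root of $\eps+\gL^2/n^2$, so all $n^2$ pairs contribute to these terms.

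The closest earlier work that we know of is by Gentile, Herbster and Pasteris \cite{GHP}. They convert an online similarity learner into a classifier with $K$ additional mistakes, which together with \cite{SSN} gives $K+O(\gL^2)$ mistakes when $\eps=0$. For the particular matrix formed from the class indicators of a labelled graph, they also show that Matrix Winnow avoids a squaring incurred by the Matrix Perceptron. Our gain assumes nothing about the form of the good matrix. Several ingredients of the proofs are borrowed. Counting leave-one-out errors by dual variables comes from the theory of support vector machines \cite{VC}. Comparing average similarities to landmarks comes from \cite{BBS}. The fact that an unsuccessful perceptron produces a short average of examples is also used by rescaled perceptrons \cite{PS}.

Section \ref{sec:model} describes the model and states the minimax theorem. Its upper bounds are proved in Section \ref{sec:upper} and its lower bounds in Section \ref{sec:lower}. Section \ref{sec:exm} treats other norms and similarity functions, and Section \ref{sec:conclusion} discusses what remains open.

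\medskip
\noindent{\bf Notation:} We write $\N_n=\{1,\ldots,n\}$, $t_+=\max\{t,0\}$, and $I[\cdot]$ for an indicator. The symmetric $d\times d$ matrices form the space $\Sym^d$, and $\|\cdot\|_F$ is the Frobenius norm. The relation $A\lesssim B$ means that $A\le CB$ for a universal constant $C$, and $A\asymp B$ means that $A\lesssim B\lesssim A$.

\section{Formulation and Main Result}\label{sec:model}

Let $\X\subseteq\R^d$ be bounded, let $\Y=\N_K$, and let $\bz=\{z_i=(x_i,y_i):i\in\N_n\}$ be drawn independently from a distribution $\rho$ on $\X\times\Y$. The class probabilities $\pi_1,\ldots,\pi_K$ are arbitrary. Put $r(y,y')=1$ if $y=y'$ and $r(y,y')=-1$ otherwise. For $M\in\Sym^d$ let $d_M(x,x')=(x-x')^\top M(x-x')$. As in \cite{CGY}, the matrix need not be positive semi-definite. The {\em hinge risk} of $M$ with offset $b\in\R$ is
$$\E(M,b)=\EX\bigl(1+r(y,y')(d_M(x,x')-b)\bigr)_+,$$
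where $(x,y)$ and $(x',y')$ are independent with law $\rho$. Let $\E_\bz(M,b)$ be the average of the same loss over all pairs of distinct indices of the sample. The formulation studied in \cite{CGY}, with the Frobenius norm, is
\begin{equation}\label{eq:model}
(M_\bz,b_\bz)\in\arg\min_{M\in\Sym^d,\,b\in\R}\bigl\{\E_\bz(M,b)+\gl\|M\|_F^2\bigr\}.
\end{equation}
Let $X_\ast=\sup_{x,x'\in\X}\|x-x'\|_2^2$, so that $|d_M|\le X_\ast\|M\|_F$. Truncating the offset to the range
\begin{equation}\label{eq:offset}
|b|\le 1+X_\ast\|M\|_F
\end{equation}
does not increase the loss of any pair. In particular (\ref{eq:model}) has a solution for $\gl>0$, and $M_\bz$ is unique by strict convexity.

A {\em classifier} is a map $h:\X\to\Y$ and a {\em verifier} is a map $f:\X\times\X\to\{\pm1\}$. Their errors are
$$\C(h)=\Pr\{h(x)\ne y\},\qquad \V(f)=\Pr\{f(x,x')\ne r(y,y')\}.$$
A {\em metric verifier} returns $1$ exactly when $d_M(x,x')\le b$, for some $M$ and $b$. Its error is at most $\E(M,b)$.

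To define the minimax errors, take $\X$ to be the Euclidean ball of radius $1/2$ about the origin, so that $X_\ast=1$. Let $\cP(K,\gL,\eps)$ be the set of distributions for which some $(M,b)$ satisfies $\|M\|_F\le\gL$ and $\E(M,b)\le\eps$. Define
$$\V_n^\ast=\inf_{f_\bz}\sup_{\rho\in\cP(K,\gL,\eps)}\EX\,\V(f_\bz),\qquad
\C_n^\ast=\inf_{h_\bz}\sup_{\rho\in\cP(K,\gL,\eps)}\EX\,\C(h_\bz),$$
where the infima run over all learning rules, possibly randomised. Let $\V_n^{\rm met}$ be defined like $\V_n^\ast$, but with rules that output metric verifiers.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $K\ge2$, $0\le\eps\le1$, $\gL\ge80$ and $d\ge\gL^2$. Then
\begin{align}
\V_n^\ast&\asymp\min\Bigl\{1,\ \eps+{\gL^2\over n},\ \sqrt K\Bigl(\sqrt\eps+{\gL\over n}\Bigr)\Bigr\},\label{eq:V}\\
\V_n^{\rm met}&\asymp\min\Bigl\{1,\ \eps+{\gL^2\over n}\Bigr\}.\label{eq:Vmet}
\end{align}
If $K=2$ then $\C_n^\ast\asymp\V_n^\ast$. If $3\le K\le\exp(c_0\gL^2)$, where $c_0>0$ is a universal constant, then
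\begin{equation}\label{eq:C}
\C_n^\ast\asymp\min\Bigl\{1,\ \sqrt{K\eps}+{K+\gL^2\over n},\ K\Bigl(\sqrt\eps+{\gL\over n}\Bigr)\Bigr\}.
\end{equation}
The upper bounds in (\ref{eq:V})--(\ref{eq:C}) hold for all $d$ and $K$. Estimates (\ref{eq:V}) and (\ref{eq:Vmet}) remain true if $\cP(K,\gL,\eps)$ is defined with positive semi-definite matrices only.
\end{theorem}

\section{Statistical Analysis: Upper Bounds}\label{sec:upper}

We first analyse the kNN classifier built on (\ref{eq:model}). We then introduce the two-stage perceptron, and finally combine the results.

\subsection{The Nearest Neighbour Classifier}

The analysis rests on how far the solution moves when one example is deleted. Suppose that $X_\ast=1$, and fix $n+1$ examples and $\mu>0$. For an unordered pair $e=\{i,j\}\subseteq\N_{n+1}$ put $r_e=r(y_i,y_j)$ and $\ell_e(M,b)=1+r_e(d_M(x_i,x_j)-b)$. Let
$$F(M,b)=\sum_e\ell_e(M,b)_++\mu\|M\|_F^2,$$
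and let $F^i$ be the same expression without the pairs that contain $i$. The offset is not regularised and may move a long way when an example is deleted. The following lemma therefore controls the matrix alone.

\begin{lemma}\label{lem:stab}
Let $(M,b)$ minimise $F$, let $(M^i,b^i)$ minimise $F^i$, and put $\delta_i=\|M^i-M\|_F$. There are weights $\alpha_e\in[0,1]$, with $\alpha_e=1$ whenever $\ell_e(M,b)>0$, such that the numbers $a_i=\sum_{e\ni i}\alpha_e$ satisfy
$$\sum_i a_i\le4F(M,b)\qquad\hbox{and}\qquad \mu\delta_i^2\le2a_i(1+\delta_i)\quad\hbox{for all } i.$$
\end{lemma}

\begin{proof}
By the optimality conditions there are $\alpha_e\in[0,1]$ with $\alpha_e\ell_e(M,b)=\ell_e(M,b)_+$ such that $(M,b)$ minimises $G=\sum_e\alpha_e\ell_e+\mu\|\cdot\|_F^2$. Put $A=\sum_e\alpha_e$. Differentiating $G$ in the offset gives $\sum_e\alpha_er_e=0$. Differentiating $G(tM,tb)$ at $t=1$ gives
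\begin{equation}\label{eq:A}
A=\sum_e\ell_e(M,b)_++2\mu\|M\|_F^2.
\end{equation}
Hence $\sum_ia_i=2A\le4F(M,b)$.

Fix $i$. The similar pairs and the dissimilar pairs each carry weight $A/2$. Setting the weights of the pairs that contain $i$ to zero removes amounts $a'\ge a''$ from these two sides, where $a'+a''=a_i$. Restore the balance by multiplying the remaining weights on the heavier side by $1-\tau$, where $\tau\in[0,1]$ satisfies $\tau(A/2-a'')=a'-a''$. Call the new weights $\alpha_e'$. Then
$$0\le\alpha_e'\le\alpha_e,\qquad\sum_e\alpha'_er_e=0,\qquad \sum_e(\alpha_e-\alpha_e')\le2a_i,\qquad \tau A\le2a_i.$$
Let $G'$ be $G$ with the new weights. It does not depend on the offset, and $G'\le F^i$ everywhere. By (\ref{eq:A}), $F^i(M,b)-G'(M,b)\le\tau A$. Therefore
$$G'(M^i,b)=G'(M^i,b^i)\le F^i(M^i,b^i)\le F^i(M,b)\le G'(M,b)+2a_i.$$
On the other hand, $|\ell_e(M^i,b)-\ell_e(M,b)|\le\delta_i$ for every $e$. By the strong convexity of $G(\cdot,b)$,
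$$G'(M^i,b)-G'(M,b)\ge G(M^i,b)-G(M,b)-2a_i\delta_i\ge\mu\delta_i^2-2a_i\delta_i.$$
The last two displays give the second claim.
\end{proof}

Let $h_{\bz,k}(x)$ be the most frequent label among the $k$ training examples with the smallest values of $d_{M_\bz}(x,x_i)$. Ties may be broken in any way. Note that the same sample supplies the metric and the neighbours.

\begin{theorem}\label{thm:knn}
Let $n\ge2$, $k\in\N_n$ and $\gl\ge4kX_\ast^2/(n(n-1))$. For every distribution $\rho$,
\begin{equation}\label{eq:knn}
\EX\,\C(h_{\bz,k})\le{Kk\over n}+{4n\over k}\inf_{M,b}\bigl\{\E(M,b)+\gl\|M\|_F^2\bigr\}.
\end{equation}
In particular, suppose that $\E(M,b)\le\eps\le1$ and $X_\ast\|M\|_F\le\gL$ for some $(M,b)$. Then $k=\max\{1,\lceil n\sqrt{\eps/K}\rceil\}$ and the smallest admissible $\gl$ give
\begin{equation}\label{eq:knn2}
\EX\,\C(h_{\bz,k})\le5\sqrt{K\eps}+{K+16\gL^2\over n-1}.
\end{equation}
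\end{theorem}

\begin{proof}
By rescaling we may assume that $X_\ast=1$. Draw $n+1$ examples and apply Lemma \ref{lem:stab} with $\mu=\gl{n\choose2}\ge2k$. Then $M^i$ is the solution of (\ref{eq:model}) on the sample without $z_i$. Call $i$ {\em good} if $a_i<k/2$ and at least $k$ other examples have label $y_i$.

{\bf\em Step 1}: A good example violates few pairs. For good $i$ the lemma gives $\delta_i^2<(1+\delta_i)/2$, so $\delta_i<1$. Call $j\ne i$ a {\em violator} if $r(y_i,y_j)(d_{M^i}(x_i,x_j)-b)\ge0$. Here $b$ is the offset obtained from all $n+1$ examples, which the classifier itself never uses. For a violator we have $\ell_{\{i,j\}}(M,b)\ge1-\delta_i>0$, and hence $\alpha_{\{i,j\}}=1$. So there are at most $a_i<k/2$ violators.

{\bf\em Step 2}: A good example is classified correctly by the others. Suppose that at least $k/2$ of the $k$ nearest neighbours of $x_i$ under $d_{M^i}$ have labels different from $y_i$. If the $k$-th smallest distance is at most $b$, all of these are violators. Otherwise, at least $k/2$ examples with label $y_i$ are not among the neighbours, and they are violators because their distances exceed $b$. Both cases contradict Step 1. Hence $y_i$ has a strict majority.

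{\bf\em Step 3}: At most $Kk$ examples lie in classes with at most $k$ members, and at most $8F(M,b)/k$ examples have $a_i\ge k/2$. For each $i$, the probability that $z_i$ is misclassified by the rule trained on the others is $\EX\,\C(h_{\bz,k})$. Thus
$$(n+1)\,\EX\,\C(h_{\bz,k})\le Kk+{8\over k}\,\EX\min F.$$
For any fixed $(M',b')$ we have $\EX\min F\le{n+1\choose2}\bigl(\E(M',b')+\gl\|M'\|_F^2\bigr)$. This proves (\ref{eq:knn}), and (\ref{eq:knn2}) follows by substitution.
\end{proof}

The only property of $\Sym^d$ used above is that it is a closed convex cone. Theorem \ref{thm:knn} therefore also holds when both (\ref{eq:model}) and the comparison matrix are restricted to be positive semi-definite.

\subsection{A Two-Stage Perceptron}\label{sec:two}

A special case shows why $\gL^2$ may be too large. Let $X_\ast=1$, and suppose that $(M,b)$ has zero loss on all pairs from two finite classes. Draw $x,\bar x$ from any distribution on the first class and $x',\bar x'$ from any distribution on the second, all independently. With $v=\EX x-\EX x'$,
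$$2v^\top Mv=2\EX d_M(x,x')-\EX d_M(x,\bar x)-\EX d_M(x',\bar x')\ge4.$$
The convex hulls of the classes are thus at distance at least $\sqrt{2/\gL}$, although the normalised margin on pairs is only of order $1/\gL$. This observation does not cover noise or general kernels, and treating each pair of classes separately would cost $K^2\gL$ mistakes. The algorithm below addresses all three points.

We work with a general feature map $\Phi:\X\times\X\to V$. For a linear functional $W$ on $V$, with dual norm $\|W\|$, let
$$\E(W)=\EX\bigl(1-r(y,y')\langle W,\Phi(x,x')\rangle\bigr)_+.$$
We also use a feature map $\phi:\X\to U$ for single inputs. The norms of $U$ and $V$ are both written $|\cdot|$. We assume that they are $\beta_1$-smooth and $\beta_2$-smooth respectively, with gradient maps $J$ (see the Appendix; in a Hilbert space $\beta=1$ and $J$ is the identity). The two feature maps are linked by the condition
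\begin{equation}\label{eq:dom}
|\phi(x)|\le1,\qquad\Bigl|\sum_js_j\Phi(x,x_j)\Bigr|\le L\Bigl|\sum_js_j\phi(x_j)\Bigr|
\end{equation}
for all $x,x_j\in\X$ and all finite sequences of signs $s_j$. Put $\kappa=L\sqrt{\beta_1\beta_2}$.

The algorithm has an integer parameter $g\ge1$ and reads the examples in order. For each pair of distinct classes it keeps a list $S_{cc'}=S_{c'c}$ of at most $g$ earlier examples with labels in $\{c,c'\}$. It also keeps one vector $\Theta\in V$, shared by all pairs of classes. Initially the lists are empty and $\Theta=0$. Define
$$u_{cc'}=\sum_{j\in S_{cc'}}r(c,y_j)\phi(x_j),\qquad \Psi_{cc'}(x)={1\over g}\sum_{j\in S_{cc'}}r(c,y_j)\Phi(x,x_j),$$
and the scores
$$T_{cc'}(x)=\begin{cases}\langle J(u_{cc'}),\phi(x)\rangle&\hbox{if }|S_{cc'}|<g,\\ \langle J(\Theta),\Psi_{cc'}(x)\rangle&\hbox{if }|S_{cc'}|=g.\end{cases}$$
Since $J$ is odd, $T_{c'c}=-T_{cc'}$. Round $t$ proceeds as follows.
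\begin{enumerate}
\item If some class $c$ has $T_{cc'}(x_t)>0$ for all $c'\ne c$, predict $\hat y_t=c$. Otherwise abstain, which we write as $\hat y_t=\bot$ and count as a mistake. If $\hat y_t=y_t$, the round ends.
\item Choose a class $c_t\ne y_t$ with $T_{y_tc_t}(x_t)\le0$, taking $c_t=\hat y_t$ unless $\hat y_t=\bot$.
\item If $|S_{y_tc_t}|<g$, add example $t$ to this list (first stage). Otherwise add $\Psi_{y_tc_t}(x_t)$ to $\Theta$ (second stage).
\end{enumerate}
The idea is that a list fills up only if the first stage has failed $g$ times. Its members then nearly cancel, so $\Psi_{cc'}$ is short. Averaging over the list does not reduce the margin of $W$, so the second stage faces an easier problem. In what follows we put $\pi_\bot=0$.

\begin{theorem}\label{thm:two}
Assume (\ref{eq:dom}). For any sequence of $n$ examples and any $W$, let
$$Q=2\sum_{j<t}\bigl(1-r(y_t,y_j)\langle W,\Phi(x_t,x_j)\rangle\bigr)_++\kappa^2\|W\|^2.$$
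Then, for any probability vector $(\pi_1,\ldots,\pi_K)$,
\begin{equation}\label{eq:mist}
\sum_{t=1}^nI[\hat y_t\ne y_t]\le{K\choose2}g+{Q\over g},\qquad
\sum_{t=1}^n(\pi_{y_t}+\pi_{\hat y_t})I[\hat y_t\ne y_t]\le Kg+{Q\over g}.
\end{equation}
\end{theorem}

\begin{proof}
{\bf\em Step 1}: A first-stage update adds $\phi(x_t)$ to $u_{y_tc_t}=-u_{c_ty_t}$, and it happens only when $\langle J(u_{y_tc_t}),\phi(x_t)\rangle\le0$. By smoothness it increases $|u_{y_tc_t}|^2$ by at most $\beta_1$. A full list therefore has $|u_{cc'}|^2\le\beta_1g$, and (\ref{eq:dom}) gives
\begin{equation}\label{eq:short}
|\Psi_{cc'}(x)|^2\le L^2\beta_1/g\qquad\hbox{for all }x\in\X.
\end{equation}

{\bf\em Step 2}: At a second-stage update, the list $S_{y_tc_t}$ consists of $g$ distinct indices smaller than $t$. By convexity,
$$\bigl(1-\langle W,\Psi_{y_tc_t}(x_t)\rangle\bigr)_+\le{1\over g}\sum_{j<t}\bigl(1-r(y_t,y_j)\langle W,\Phi(x_t,x_j)\rangle\bigr)_+.$$
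Moreover $\langle J(\Theta),\Psi_{y_tc_t}(x_t)\rangle\le0$ just before the update. Lemma \ref{lem:perc} in the Appendix and (\ref{eq:short}) now show that there are at most $Q/g$ second-stage updates.

{\bf\em Step 3}: Every mistake causes one update, and each pair of classes receives at most $g$ first-stage updates. This gives the first inequality. In the second, a mistake has weight at most $\pi_{y_t}+\pi_{c_t}\le1$. The first-stage updates have total weight at most $g\sum_{c<c'}(\pi_c+\pi_{c'})=g(K-1)$, and the result follows.
\end{proof}

The weighted count is the one that matters for verification. For $h:\X\to\Y\cup\{\bot\}$, and with $\pi_c$ the class probabilities of $\rho$, let
$$\W(h)=\EX\bigl[(\pi_y+\pi_{h(x)})I[h(x)\ne y]\bigr].$$
It is not enough to test whether $h(x)=h(x')$, since $h$ may assign many inputs to a rare class at little weighted cost. We remove such classes by a check on fresh data.

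\begin{lemma}\label{lem:ver}
From $h$ and $m$ fresh examples one can construct a verifier $f$ with $\EX\,\V(f)\le3\W(h)+1/m$.
\end{lemma}

\begin{proof}
Say that a class $c$ is {\em approved} if some fresh example has $h(x)=c$ and the first such example has label $c$. Let $f(x,x')=1$ exactly when $h(x)$ and $h(x')$ are the same approved class. Put $t_c=\Pr\{h(x)=c=y\}\le\pi_c$ and $a_c=\Pr\{h(x)=c\ne y\}$. Errors are of three kinds, and classes with $t_c+a_c=0$ can be ignored in the last two.

Firstly, $y=y'$ and $h$ errs on one of the two inputs. This has probability at most $2\EX[\pi_yI[h(x)\ne y]]$.

Secondly, both inputs are correctly assigned to a class $c$ that is not approved. This has probability at most
$$t_c^2\Bigl({a_c\over t_c+a_c}+(1-t_c)^m\Bigr)\le t_ca_c+{t_c\over m}.$$

Thirdly, $y\ne y'$ and both inputs are assigned to an approved class $c$. One of them is then misclassified, so this has probability at most $2a_c(t_c+a_c)\cdot t_c/(t_c+a_c)=2t_ca_c$.

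Now sum over $c$, using $\sum_ct_c\le1$ and $\sum_ct_ca_c\le\EX[\pi_{h(x)}I[h(x)\ne y]]$.
\end{proof}

\begin{corollary}\label{cor:batch}
Assume (\ref{eq:dom}), and let $n,K\ge2$, $\eps\ge0$ and $\Gamma>0$. There are learning rules $h_\bz$ and $f_\bz$ such that, whenever some $W$ has $\E(W)\le\eps$ and $\kappa\|W\|\le\Gamma$,
\begin{align*}
\EX\,\C(h_\bz)&\le2K\bigl(\sqrt\eps+\Gamma/n\bigr)&&\hbox{if }K\le\Gamma,\\
\EX\,\V(f_\bz)&\le20\sqrt K\bigl(\sqrt\eps+\Gamma/n\bigr)&&\hbox{if }K\le\Gamma^2.
\end{align*}
\end{corollary}

\begin{proof}
Put $\Delta=n\sqrt\eps+\Gamma$. For a run of at most $n$ rounds, $\EX Q\le\Delta^2$. Choose a round uniformly at random and keep the predictor in force at its start. Its expected error is the expected average loss of the run, and the same holds for $\W$.

For classification use $n$ rounds and $g=\lceil\Delta/K\rceil\le2\Delta/K$, and replace abstentions by any label. By (\ref{eq:mist}) the expected error is at most $2K\Delta/n$.

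For verification use $\lceil n/2\rceil$ rounds and $g=\lceil\Delta/\sqrt K\rceil\le2\Delta/\sqrt K$. Then $\EX\,\W\le6\sqrt K\Delta/n$. Lemma \ref{lem:ver}, applied with the remaining $\lfloor n/2\rfloor\ge n/3$ examples, gives $\EX\,\V(f_\bz)\le(18\sqrt K\Delta+3)/n$. Since $\sqrt K\Delta\ge2$, the claim follows.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}\label{sec:fro}

Use Euclidean norms throughout, and take
$$\Phi(x,x')=\bigl(-(x-x')(x-x')^\top,1\bigr),\qquad W=(M,b),\qquad\phi(x)=(1,x,xx^\top)/\sqrt3.$$
Then $\E(W)=\E(M,b)$, and by (\ref{eq:offset}) we may assume that $\|W\|^2\le5\gL^2$. Writing $(s,v,P)=\sum_js_j(1,x_j,x_jx_j^\top)$, we have
\begin{equation}\label{eq:expand}
\sum_js_j(x-x_j)(x-x_j)^\top=s\,xx^\top-xv^\top-vx^\top+P.
\end{equation}
It follows that
$$\Bigl|\sum_js_j\Phi(x,x_j)\Bigr|^2\le s^2+(|s|+2\|v\|_2+\|P\|_F)^2\le7\bigl(s^2+\|v\|_2^2+\|P\|_F^2\bigr).$$
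So (\ref{eq:dom}) holds with $\kappa^2=L^2=21$, and Corollary \ref{cor:batch} applies with $\Gamma=11\gL$. Only the triples $(s,v,P)$ and the list sizes need to be stored, so a round takes $O(K^2d^2)$ operations.

Next, run the ordinary perceptron with features $\Phi$ on $\lfloor n/2\rfloor$ disjoint pairs and keep a random iterate; compare \cite{SSN}. The result is a metric verifier. Since $|\Phi|^2\le2$, Lemma \ref{lem:perc} bounds its expected error by $2\eps+10\gL^2/\lfloor n/2\rfloor$. This gives the upper bound in (\ref{eq:Vmet}) and the middle term of (\ref{eq:V}). The middle term of (\ref{eq:C}) is (\ref{eq:knn2}).

Corollary \ref{cor:batch} gives the last term of (\ref{eq:V}) when $K\le\gL^2$, and the last term of (\ref{eq:C}) when $K\le\gL$. For larger $K$, the middle term is at most twice the last one in each case.

Finally, let $K=2$. A verifier becomes a classifier with the same expected error if each input is compared with one held-out example. Hence $\C_n^\ast\le\V^\ast_{n-1}$, and $\C_n^\ast$ obeys the upper bound in (\ref{eq:V}), which is trivial for $n=2$. \qed

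\section{Lower Bounds}\label{sec:lower}

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:main}}

Put $B=\gL/80\ge1$. Our constructions have inputs of length at most $2$, matrices with $\|M\|_F\le5B$, and dimension at most $5B^2$. Dividing the inputs by $4$ and multiplying $M$ by $16$ places them in the setting of the theorem. The vectors called $u_i$, $v_c$ and $v$ are orthonormal.

We use the standard argument based on unseen examples \cite[Chapter 14]{DGL}. For $\gs\in\{\pm1\}^N$, let $\rho_\gs$ put mass $1-q$ on an {\em anchor} $(x_0,y_0)$ with $y_0=1$, and mass $q/N$ on each of $N$ examples $(x_i,y_i)$. The $i$-th example depends on $\gs$ only through $\gs_i$.

\begin{lemma}\label{lem:unseen}
Let $q\le\min\{1/2,N/(2n)\}$. Suppose that the inputs do not depend on $\gs$, and that changing $\gs_i$ changes $y_i$. Then every learning rule has $\EX\,\C(h_\bz)\ge q/4$ under some $\rho_\gs$. If one of the two values of each $y_i$ is $1$, then every learning rule also has $\EX\,\V(f_\bz)\ge q/4$ under some $\rho_\gs$.
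\end{lemma}

\begin{proof}
Choose $\gs$ uniformly at random. The index $i$ is absent from the sample with probability $(1-q/N)^n\ge1/2$, and on this event the output is independent of $\gs_i$. The classifier then errs on $x_i$ with probability $1/2$. Under the additional assumption, the verifier errs on each of $(x_0,x_i)$ and $(x_i,x_0)$ with probability $1/2$. These two pairs have total mass $2(1-q)q/N\ge q/N$. Summing over $i$ gives both claims.
\end{proof}

{\bf\em Step 1}: Groups and blocks. Let $m_0=K-1$ for verification and $m_0={K\choose2}$ for classification. We shall show that the corresponding minimax error is at least a constant multiple of
\begin{equation}\label{eq:core}
\min\Bigl\{1,\ {B^2\over n},\ \sqrt{m_0}\Bigl(\sqrt\eps+{B\over n}\Bigr)\Bigr\}.
\end{equation}
Let $m=\min\{m_0,\lfloor B^2\rfloor\}$, and divide $N=ms$ indices into $m$ {\em groups} of size $s$. We also partition the indices into {\em blocks} $D$, in one of two ways:
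\begin{itemize}
\item[(A)] $s=\lfloor B/\sqrt m\rfloor$, and the blocks are the groups;
\item[(B)] $s=\lfloor B^2/m\rfloor$, and the blocks are single indices.
\end{itemize}
In both cases $N\le\sum_D|D|^2\le B^2$. Steps 2 and 3 construct families to which Lemma \ref{lem:unseen} applies, together with matrices whose hinge risk is zero in case (A) and at most $4q^2/m$ in case (B).

Granting this, take $q=\min\{1/2,N/(2n)\}$ in case (A). Since $N\ge B\sqrt m/2$, we obtain a lower bound of order $\min\{1,B\sqrt m/n\}$. If $m<m_0$ then $m\ge B^2/2$, and (\ref{eq:core}) follows. If $m=m_0$, we also use case (B), where $N\ge B^2/2$, with $q=\min\{1/2,N/(2n),\sqrt{m\eps}/2\}$. This gives a lower bound of order $\min\{1,B^2/n,\sqrt{m_0\eps}\}$. The two bounds together imply (\ref{eq:core}).

{\bf\em Step 2}: Verification. Assign the classes $2,\ldots,m+1$ to the groups. Let $x_0=0$ and $x_i=u_i$. The label $y_i$ is the class of the group of $i$ if $\gs_i=1$, and it is $1$ otherwise. Take
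$$M=2\sum_Dw_Dw_D^\top,\qquad w_D=\sum_{i\in D,\ \gs_i=1}u_i,\qquad b=1.$$
This matrix is positive semi-definite, and $\|M\|_F^2\le4\sum_D|D|^2\le4B^2$. Inputs with different labels are at distance $2$ or $4$. Inputs with equal labels are at distance $0$, unless they lie in different blocks of one group, in which case their loss is at most $4$. Two random examples fall in the same group with probability $q^2/m$, so the hinge risk is as claimed.

{\bf\em Step 3}: Classification. Assign a different pair of classes to each group. The label $y_i$ is the smaller class of the pair if $\gs_i=1$ and the larger one otherwise. Let $\bar y_i$ be the other class of the pair. For the anchor, interpret $v_{\bar y_0}$ as the zero vector. For $0\le i\le N$ put
$$x_i=u_i+v_{y_i}+v_{\bar y_i},\qquad t_i=v_{y_i}-v_{\bar y_i}.$$
The inputs $x_i$ do not depend on $\gs$. Take
$$M={1\over2}\sum_{i=0}^N(u_it_i^\top+t_iu_i^\top)+\sum_Dw_Dw_D^\top,\qquad w_D=\sum_{i\in D}\gs_iu_i,\qquad b=1.$$
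Then $\|M\|_F^2=N+1/2+\sum_D|D|^2\le3B^2$, and
$$x_i^\top Mx_j=\langle v_{y_i},v_{y_j}\rangle-\langle v_{\bar y_i},v_{\bar y_j}\rangle+\gs_i\gs_jI[i,j\hbox{ lie in one block}],$$
where the last term is absent for the anchor. In particular $x_i^\top Mx_i=1$ for all $i$, so $d_M(x_i,x_j)=2-2x_i^\top Mx_j$.

If $i$ and $j$ do not lie in a common group, then $x_i^\top Mx_j$ equals $1$ when $y_i=y_j$ and is at most $0$ otherwise. Such a pair has zero loss. Within a group the first two terms cancel. A pair in one block then has $x_i^\top Mx_j=r(y_i,y_j)$ and zero loss, and a pair in different blocks has loss at most $2$. This completes the proof of (\ref{eq:core}).

{\bf\em Step 4}: The term $\eps$. Put all the mass on one input, whose label is $2$ with probability $\eps/4$ and $1$ otherwise. Then $\E(0,1)\le\eps$, while every classifier and every verifier has error at least $\eps/4$. Together with (\ref{eq:core}), this proves the lower bound in (\ref{eq:V}), and the same lower bound for $\C_n^\ast$ when $K=2$.

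{\bf\em Step 5}: The terms $K/n$ and $\sqrt{K\eps}$. Let $K\ge3$, $N=\lfloor(K-1)/2\rfloor$ and $l=\lfloor B^2\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ contains at most a fraction $e^{-l/8}$ of the cube $\{\pm l^{-1/2}\}^l$. A greedy choice therefore gives at least $e^{l/8}$ unit vectors at mutual distance at least $1$. For a suitable $c_0$ there are at least $K$ of them, and we select $x_0,\ldots,x_N$ among them. Take $M=2I_l$ and $b=1$.

If $y_i\in\{2i,2i+1\}$ is determined by $\gs_i$, the hinge risk is zero, and Lemma \ref{lem:unseen} gives $\C_n^\ast\gtrsim\min\{1,K/n\}$. Suppose instead that the label at $x_i$ is drawn uniformly from $\{2i,2i+1\}$ at each occurrence. Then the hinge risk is $q^2/N$, and every classifier has error at least $q/2$. The choice $q=\min\{1,\sqrt{N\eps}\}$ gives $\C_n^\ast\gtrsim\min\{1,\sqrt{K\eps}\}$. Together with (\ref{eq:core}), these bounds prove (\ref{eq:C}).

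{\bf\em Step 6}: Metric verifiers. Let $N=\lfloor B^2\rfloor$ and $q=\min\{1/2,N/(2n)\}$. Let $x_0=0$ and $x_i=\gs_i(v+u_i)$, with label $1$ if $\gs_i=1$ and label $2$ otherwise. Take
$$M=4vv^\top+2\sum_{i:\,\gs_i=-1}u_iu_i^\top,\qquad b=5.$$
This matrix is positive semi-definite, and $\|M\|_F^2\le20B^2$. Distances are at most $4$ within a class and at least $6$ between the classes, so the hinge risk is zero. Any metric verifier gives an answer on $(x_0,x_i)$ and $(x_i,x_0)$ that is unchanged when $x_i$ is replaced by $-x_i$. The correct answer, however, is $\gs_i$. The proof of Lemma \ref{lem:unseen} thus gives $\V_n^{\rm met}\ge q/4$. Together with Step 4, this proves (\ref{eq:Vmet}) and completes the proof of Theorem \ref{thm:main}. \qed

\subsection{A Lower Bound for the Regularised Solution}

By Theorems \ref{thm:main} and \ref{thm:knn}, the classifier $h_{\bz,k}$ is minimax optimal for every $\eps$ when $\gL\le K\le\exp(c_0\gL^2)$. We now show that it is not optimal for few classes, even if $k$ and $\gl$ are chosen from the data. The restriction on $\gl$ below is mild, since a penalty $\gl\gL^2\le1$ already requires $\gl\le\gL^{-2}$.

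\begin{proposition}\label{prop:bad}
There are universal constants $c,C>0$ with the following property. If $C\le n\le c\gL^2$ and $d$ is large enough, there is $\rho\in\cP(3,\gL,0)$ such that, with probability at least $1/2$, we have $\C(h_{\bz,k})\ge c$ simultaneously for all $k\in\N_n$ and all $0<\gl\le c$.
\end{proposition}

\begin{proof}
We use inputs of length at most $3$, since rescaling affects only the constants. Let $e_1,e_2,e_3,u_1,\ldots,u_{n^3}$ be orthonormal, and let $q>0$ be a small constant. Class 1 consists of the atoms $0$, $e_1+e_2$ and $e_1-e_2$, and class 2 of the atom $-e_1$. Each of these four atoms has mass $(1-q)/4$. Class 3 has mass $q$ and is uniform on the points $e_1+2e_2+e_3/\sqrt n+u_j$.

With $b=1$, the matrix $M_0=2e_1e_1^\top-2e_2e_2^\top$ has zero loss among the four atoms and within class 3. The distances from a point of class 3 to the four atoms are $-6,-2,-18,0$. Adding $5\sqrt n(e_2e_3^\top+e_3e_2^\top)$ changes these to $14,8,12,20$ and leaves the other distances unchanged. The resulting matrix has norm $O(\sqrt n)$, so $\rho\in\cP(3,\gL,0)$ if $c$ is small.

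If $C$ is large, the following holds with probability at least $1/2$. Each of the four atoms occurs at least $n/5$ times, and class 3 occurs $N\in[qn/2,2qn]$ times, with distinct vectors $u_j$. We work on this event, and let $\bar u$ be the sum of the observed $u_j$. By the same calculation as above, $M_0+5(e_2\bar u^\top+\bar ue_2^\top)$ has zero empirical loss. Hence $\|M_\bz\|_F=O(\sqrt N)$ for every $\gl$.

Comparison with $(M_0,1)$ gives $\E_\bz(M_\bz,b_\bz)=O(q+\gl)$. For small $q$ and $\gl$, every pair of the four atoms, equal or not, therefore has loss at most $1/4$. It follows that $b_\bz\ge3/4$, and that
$$2e_2^\top M_\bz e_2=d_{M_\bz}(0,e_1+e_2)+d_{M_\bz}(0,e_1-e_2)-2d_{M_\bz}(0,-e_1)\le-3.$$
The matrix $M_\bz$ annihilates every vector orthogonal to the training inputs, since projecting it onto their span preserves the loss and would otherwise reduce the norm. Such vectors include $e_3-\bar u/\sqrt n$ and all unobserved $u_j$. Let $x$ be a point of class 3 whose vector $u_j$ was not observed. Then, for small $q$,
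$$d_{M_\bz}(x,e_1+e_2)=(e_2+\bar u/n)^\top M_\bz(e_2+\bar u/n)\le-3/2+O(N/n)\le-1.$$

By uniqueness, $M_\bz$ is invariant under permutations of the observed $u_j$. So $u_j^\top M_\bz u_j=t$ and $u_i^\top M_\bz u_j=t'$ for all observed $i\ne j$. The norm bound gives $|t'|=O(N^{-1/2})$, which is at most $1/4$ if $C$ is large. We claim that $t\ge-1/2$. If not, raise these diagonal entries to $-1/2$. The training distances within class 3 become $-1-2t'\le b_\bz-1$, and the distances from class 3 to the atoms increase. So the loss does not increase while the norm decreases, which is a contradiction.

Every training example of class 3 is thus at distance $t\ge-1/2$ from $x$, and is farther from $x$ than all the copies of $e_1+e_2$. There are at least $n/5>N$ such copies, so class 3 cannot win the vote for any $k$. These points $x$ have total mass at least $q/2$.
\end{proof}

\section{Other Norms, Similarities and Discussion}\label{sec:exm}

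To apply Corollary \ref{cor:batch} to another model, it suffices to verify (\ref{eq:dom}) and estimate $\kappa\|W\|$. We do this for the regularisers considered in \cite{CGY}. Let $d\ge2$, and let $R_2$ and $R_\infty$ be the diameters of $\X$ in the $\ell_2$ and $\ell_\infty$ norms. For metric learning we may translate $\X$ so that it contains the origin. The truncation (\ref{eq:offset}) applies to each norm below with the corresponding $X_\ast$.

\begin{example}[Frobenius norm and trace-norm]\label{exm:fro}
For either norm let $X_\ast=R_2^2$. If $\E(M,b)\le\eps$ and $X_\ast\|M\|\le\gL$ with $\gL\ge1$, then Corollary \ref{cor:batch} holds with $\Gamma=11\gL$.
\end{example}

\begin{proof}
Rescale so that $R_2=1$. The verification of (\ref{eq:dom}) in Section \ref{sec:fro} used only $\|x\|_2\le1$, and the trace-norm dominates the Frobenius norm.
\end{proof}

\begin{example}[$L^1$-norm and mixed $(2,1)$-norm]\label{exm:sparse}
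Let $X_\ast=R_\infty^2$ for the norm $\sum_{i,j}|M_{ij}|$, and let $X_\ast=R_2R_\infty$ for the norm $\sum_i(\sum_jM_{ij}^2)^{1/2}$. If $\E(M,b)\le\eps$ and $X_\ast\|M\|\le\gL$ with $\gL\ge1$, then Corollary \ref{cor:batch} holds with $\Gamma\asymp\gL\log d$.
\end{example}

\begin{proof}
Let $p=2+2\ln d$. Give $\R^{d\times d}$ the entrywise $\ell_p$ norm in the first case, and the $\ell_p$ norm of the Euclidean row lengths in the second. These norms are $(p-1)$-smooth, and their duals are dominated by the respective regularisers. Take
$$\Phi(x,x')=\Bigl(-{(x-x')(x-x')^\top\over X_\ast},1\Bigr),\qquad
\phi(x)={1\over5}\Bigl(1,{x\over R_2},{x\over R_\infty},{xx^\top\over X_\ast}\Bigr),$$
and $W=(X_\ast M,b)$. The second and third components of $\phi$ carry the $\ell_2$ and $\ell_p$ norms, and components are combined by $\ell_2$-sums. Since $d^{1/p}\le\sqrt e$, we have $|xx^\top|\le eX_\ast$ and $|\phi(x)|\le1$. For $x\in\X$ and $v\in\R^d$, both $|xv^\top|$ and $|vx^\top|$ are at most
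$$\sqrt e\,X_\ast\max\{\|v\|_2/R_2,\ \|v\|_p/R_\infty\}.$$
By (\ref{eq:expand}), condition (\ref{eq:dom}) holds with a universal $L$. Hence $\kappa\lesssim\log d$, while $\|W\|\le\sqrt5\gL$.
\end{proof}

The linear dependence on $\gL$ cannot be improved for any of these four norms. Let $d$ be a power of two, and let $x_0,\ldots,x_{d-1}$ be the rows of a Hadamard matrix. Label them by signs $\gs_i$ with $\gs_0=1$. The vector $w=d^{-1}\sum_i\gs_ix_i$ satisfies $\langle w,x_i\rangle=\gs_i$, $\|w\|_2=1$ and $\|w\|_1\le\sqrt d$. So $M=ww^\top/2$ and $b=1$ have zero loss, and $X_\ast\|M\|\le2d$ for each norm. By Lemma \ref{lem:unseen}, both worst-case errors are at least of order $\min\{1,d/n\}$.

\begin{example}[Bilinear similarity]
Examples \ref{exm:fro} and \ref{exm:sparse} also hold for the loss $(1-r(y,y')(x^\top Mx'-b))_+$, with $R_2=\sup_{x\in\X}\|x\|_2$ and $R_\infty=\sup_{x\in\X}\|x\|_\infty$.
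\end{example}

\begin{proof}
Take $\Phi(x,x')=(x(x')^\top/X_\ast,-1)$ and keep $\phi$. The right-hand side of (\ref{eq:expand}) is replaced by the single term $xv^\top$.
\end{proof}

In the last example there is no linear structure on the inputs at all.

\begin{example}[Arbitrary kernels on pairs]
Let $\X$ be any measurable space, and let $\Phi$ map $\X\times\X$ measurably into the unit ball of a separable Hilbert space $V$. If $\E(W)\le\eps$ and $\|W\|\le\gL$, then the conclusions of Corollary \ref{cor:batch} hold with $\Gamma=e\gL\sqrt{1+\ln n}$.
\end{example}

\begin{proof}
The proof of Theorem \ref{thm:two} needs (\ref{eq:dom}) only at the inputs $x_1,\ldots,x_m$ of the run, where $m\le n$. Let $p=2+\ln n$ and
$$\phi(x)=e^{-1}\bigl(\Phi(x_1,x),\ldots,\Phi(x_m,x)\bigr)\in\ell_p^m(V).$$
Then (\ref{eq:dom}) holds at these inputs with $L=e$, $\beta_1=p-1$ and $\beta_2=1$. Reordering the coordinates of $\phi$ does not affect the predictions.

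To define the predictor, draw $t$ uniformly from $\N_m$. Given a test input $x$, build $\phi$ from $x_1,\ldots,x_{m-1},x$, run the algorithm on $z_1,\ldots,z_{t-1}$, and predict at $x$. By exchangeability, the true and predicted labels have the same joint law as in round $t$ of a run on $m$ independent examples. The rest of the proof of Corollary \ref{cor:batch} is unchanged.
\end{proof}

For comparison, take $\X=[0,1]^d$ as in \cite{CGY}, with $\eps=0$ and a fixed number of classes. The sample size that suffices for a fixed small error changes as follows, from the bounds of \cite{CGY} to those above.
\begin{itemize}
\item {\bf Frobenius norm}: from $d^2\|M\|^2$ to $d\|M\|$.
\item {\bf $L^1$-norm}: from $\|M\|^2\log d$ to $\|M\|\log d$.
\item {\bf Mixed $(2,1)$-norm}: from $d\|M\|^2\log d$ to $\sqrt d\,\|M\|\log d$.
\end{itemize}
The ordering of the dimension factors found in \cite{CGY} is preserved. The gain is specific to problems with small hinge risk. For instance, (\ref{eq:V}) and (\ref{eq:Vmet}) show that metric verifiers become optimal once $\sqrt{K\eps}\ge\gL^2/n$.

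\section{Conclusion and Discussion}\label{sec:conclusion}

We have determined how well one can verify and classify when a metric of bounded Frobenius norm has small hinge risk. The number of classes decides whether the usual methods are optimal. Thresholding a learned metric is optimal when $K\ge\gL^2$, and the kNN classifier built on (\ref{eq:model}) attains the rate (\ref{eq:C}) when $K\ge\gL$. With a bounded number of classes and zero risk, of order $\gL$ examples suffice, whereas these methods can need of order $\gL^2$. Several questions remain.

Firstly, Step 3 of Section \ref{sec:lower} and Proposition \ref{prop:bad} use indefinite matrices, as the model of \cite{CGY} permits. If the good matrix is assumed to be positive semi-definite, all our upper bounds and both verification rates remain valid. We do not know whether the dependence on $K$ in (\ref{eq:C}) can then be improved.

Secondly, our lower bounds use a dimension of order $\gL^2$. It would be useful to know the rates in low dimension, and the exact dependence on $K$ and $d$ for the sparse norms.

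Thirdly, we bound expected errors up to constant factors, with parameters tuned to $\eps$ and $\gL$. These results do not improve the known bounds on the excess hinge risk, which is a different quantity.

Finally, the two-stage perceptron is not a nearest neighbour rule. We do not know whether a kNN classifier, with a Mahalanobis metric learned by some other criterion, attains (\ref{eq:C}) for every $K$.

\section*{Appendix}

We collect the standard facts about smooth norms and the perceptron that were used above.

\begin{definition}
A norm $|\cdot|$ is $\beta$-smooth if ${1\over2}|\cdot|^2$ has a gradient $J$ and
$$|u+v|^2\le|u|^2+2\langle J(u),v\rangle+\beta|v|^2\qquad\hbox{for all }u,v.$$
\end{definition}

For $2\le p<\infty$, the $L_p$ norm satisfies $|u+v|^2+|u-v|^2\le2|u|^2+2(p-1)|v|^2$ \cite{BCL}. Hence $t\mapsto|u+tv|^2-(p-1)t^2|v|^2$ is concave, and so the norm is $(p-1)$-smooth. A separable Hilbert space $V$ embeds isometrically in $L_p$ by means of Gaussian variables, so $\ell_p^m(V)$ is also $(p-1)$-smooth. An $\ell_2$-sum of $\beta$-smooth spaces is $\beta$-smooth, as one sees by adding the inequalities.

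The next lemma is the usual mistake bound for the perceptron; see for example \cite{Gentile}.

\begin{lemma}\label{lem:perc}
Let $v_1,\ldots,v_m$ have norm at most $R$ in a $\beta$-smooth space. Suppose that $\langle J(v_1+\cdots+v_{t-1}),v_t\rangle\le0$ for all $t$. Then, for every bounded linear functional $W$,
$$m\le2\sum_{t=1}^m\bigl(1-\langle W,v_t\rangle\bigr)_++\beta R^2\|W\|^2.$$
\end{lemma}

\begin{proof}
By smoothness and induction, $|v_1+\cdots+v_m|^2\le\beta R^2m$. Therefore
$$m-\sum_t\bigl(1-\langle W,v_t\rangle\bigr)_+\le\Bigl\langle W,\sum_tv_t\Bigr\rangle\le\|W\|R\sqrt{\beta m}\le{m\over2}+{\beta R^2\|W\|^2\over2},$$
and the claim follows by rearranging.
\end{proof}

\end{document}
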